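# ADAPTING, UNCOMPUTABLY SLOWLY: ON THE BEST COMPOSITION OF NOISY GATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional distributions learned in a source domain can be composed into circuits that predict a target output. Existing guarantees for this reuse depend on the size of a comparator circuit. We show that this dependence cannot be replaced by any computable rate. We construct one finite library of stochastic gates and one target for which the best attainable excess risk is an uncomputable real number. The gates have rational tables over a large fixed vocabulary, at most two arguments, and uniform replacement noise 0.01. On this instance, every algorithm that outputs a circuit or a finite mixture of circuits approaches the optimum more slowly than every computable rate, even when given the exact gates. Over a family of such libraries, it is undecidable whether the best excess risk is zero or exceeds 0.056 nats. Zero-shot transport of any accurate composition in this family can also require uncomputably many source traces. The main tool is a library in which random keys remove any advantage from reusing an intermediate value, which reduces circuits with unrestricted fan-out to formulas.

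## 1 INTRODUCTION

A library of prediction rules is as useful as the best computation that can be assembled from it. Anonymous (2026) make this precise for sequences generated in causal order. Local conditional distributions, called *gates*, are fitted on source traces and wired into a *circuit*. The conditional of the circuit's output given its inputs is its *concept*. Their Circuit-TR estimates the concept of a supplied circuit of size $L$ with excess risk $\widetilde{\mathcal O}(L/N)$ from $N$ source traces. Their Circuit-AD uses $n$ target samples to compete with every circuit of size $L$ at an additional cost $\widetilde{\mathcal O}(\sqrt{L/n})$.

One might hope to remove $L$ from these bounds. When the vocabulary and the number of inputs are fixed, a concept is a table of fixed dimension. Deterministic gates generate finitely many tables, and long noisy chains forget their early steps. In both cases, circuits of an explicit size come close to the best risk, so the oracle inequality becomes an explicit learning curve. Appendix E.4 of that paper identifies the general question as a probabilistic analogue of clone membership. We show that it has no algorithmic answer.

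Probabilistic automata suggest a route. It is undecidable whether some chain of strictly positive gates produces a sign with positive mean (Rote, 2024), and majority gates can amplify a tiny mean (von Neumann, 1956). This argument applies to formulas, in which each intermediate value is used once. A circuit can instead read one intermediate value many times and amplify conditionally on it. That can turn a negative mean into a positive one and destroy the reduction. The gates cannot see how they are wired, so they must detect such reuse from noisy values alone. Appendix B discusses the related literature.

We use one finite vocabulary, one target, and rational stochastic gates of arity at most two with replacement noise 0.01. Our contributions are:

1. **From circuits to formulas.** For monotone rules with three arguments, we construct a library whose best output bias over all circuits equals the best value of a formula in those rules (Section 3).
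2. **No computable adaptation rate.** The best excess risk of a library cannot be approximated within a constant. For one fixed library it is an uncomputable number, and no algorithm that outputs circuits or finite mixtures approaches it at a computable rate (Sections 4.1 and 4.2).
3. **No computable source requirement.** Even when an accurate composition is supplied, the number of source traces needed to estimate its concept has no computable bound in terms of the library. This holds for every estimator (Section 4.3).

## 2 Noisy Circuits and Attainable Risk

We use the circuit model of Anonymous (2026). A library $\mathcal L$ is a finite set of gates, each a conditional distribution on a finite vocabulary $\mathcal V$ given ordered arguments in $\mathcal V$. A circuit $C$ of size $L$ has $M$ input positions followed by $L-M\geq1$ gate positions. Each gate reads earlier positions and uses independent randomness. A position may be read any number of times. The last position is the output, with concept $\mu_C(y\mid\mathbf x)$. A *mixture* averages the concepts of several circuits.

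A gate has *replacement noise* $p$ if it returns a uniform element of $\mathcal V$ with probability $p$ and otherwise follows some stochastic rule. Its probabilities are then at least $\epsilon=p/|\mathcal V|$.

**Definition 2.1 (Attainable risk).** For a target distribution $P^\star$, the excess risk of a predictor and the attainable risk of a library are
$$\mathcal E(\mu)=\mathbb E_{\mathbf X}D_{\rm KL}\big(P^\star(\cdot\mid\mathbf X)\,\|\,\mu(\cdot\mid\mathbf X)\big),\qquad \mathcal E_{\rm opt}=\inf_C\mathcal E(\mu_C).\tag{1}$$

With high probability, Circuit-AD has excess risk at most $\inf_C\{\mathcal E(\mu_C)+\widetilde{\mathcal O}(\sqrt{|C|/n})\}$. This bound tends to $\mathcal E_{\rm opt}$. Classical arguments make the convergence explicit in two cases.

**Proposition 2.2 (When small circuits suffice).** *If all gates are deterministic, every circuit concept has a representation of size at most $M+|\mathcal V|^{|\mathcal V|^M}$. If all gates have arity at most $c\geq1$ and replacement noise $p$, with $c(1-p)<1$, then for every $d\geq1$ some circuit of size at most $M+dc^d$ has excess risk at most $\mathcal E_{\rm opt}+(c(1-p))^d/\epsilon$.*

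The second case includes every strictly positive unary library. Arity two is therefore the smallest at which our lower bounds can hold.

## 3 A Library That Gains Nothing from Reuse

### 3.1 Why reuse matters

**Example 3.1 (Reuse changes a sign).** Let $W=1$ with probability $2/3$ and $W=0$ otherwise. A gate reads $W$ and returns a sign with mean $0.1$ if $W=1$ and $-0.4$ if $W=0$. Its overall mean is $-1/15$. The majority of many independent repetitions has mean close to $-1$. The majority of many readings of the same $W$ has mean close to $+1/3$.

### 3.2 Keys and stamps

We make each subcomputation carry the random key of the position that requested it. Let $Z=\{-1,+1\}^r$, ordered coordinatewise, with least element $\bot$ and greatest element $\top$. Write a vector as $b=(b_+,b_-,b_\circ)$. We call its first coordinate the *credit*, its second the *debit*, and the rest the *register*. A vocabulary value has five fields:
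$$(\text{key},\ \text{stamp},\ \text{count},\ \text{slots},\ \text{answer})\in\mathcal V=\mathbb Z_8\times\mathbb Z_8\times\{0,\dots,4\}\times Z^3\times\{-1,+1\}.$$

Let $H$ be a finite set of *rules*, which are random monotone maps $Z^3\to Z$. A *test* $(w,u)$ passes if $\text{stamp}(u)=\text{key}(w)$ and $\text{count}(u)=3$. Its *message* $D_h(w,u)$ is $\bot$ if it fails. If it passes, the message is $\top$ with a small probability $\kappa$, and $h(\text{slots}(u))$ otherwise. Appendix A.1 gives the full definition of a rule, the value of $\kappa$, and a readout rule $h_{\rm out}$.

The library $\mathcal L(H)$ has the following gates. Every field not mentioned, including every key, is drawn uniformly and independently. Replacement noise $p=0.01$ is then applied to the whole value.

- $\mathrm{Open}(w)$ has stamp $\text{key}(w)$, count $0$, and slots $(\bot,\bot,\bot)$.
- $\mathrm{Push}_h(w,u)$, for $h\in H$, has the stamp of $w$ and count $\min\{4,\text{count}(w)+1\}$. Its slots are the last two slots of $w$ followed by $D_h(w,u)$.
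- $\mathrm{Out}(w,u)$ has as its answer the credit coordinate of $D_{h_{\rm out}}(w,u)$.

The target has one uniform input $X$. Its output $Y$ is independent of $X$. The answer of $Y$ is $+1$ with probability $2/3$, and its other fields are independent and uniform. The *bias* $\beta(\mu)$ of a predictor is the mean of its answer, averaged over $X$. The target has bias $1/3$.

**Theorem 3.2 (Reduction to formulas, informal).** *Suppose $H$ contains the rule that returns uniform signs. Then the supremum of the bias over all circuits of $\mathcal L(H)$ equals the supremum of $\frac25(b_++b_-)$ over the mean vectors $b$ of formulas in the rules of $H$.*

An Open gate followed by three Push gates collects three messages under one stamp. The correctly addressed subcomputations of any circuit form a tree. Incorrectly addressed ones pass their tests only by chance, and jointly they help no more than independent fair coins. The probability $\kappa$ exactly offsets failures caused by noise. Theorem A.2 gives the full statement.

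## 4 Lower Bounds for Adaptation and Transport

For a suitable fixed $r$, call a library *standard* if it has the vocabulary above, rational tables, arity at most two, and replacement noise $0.01$. Excess risk refers to the target of Section 3.2 unless stated otherwise.

### 4.1 Deciding whether a concept can be approximated

**Theorem 4.1 (Approximate membership).** *There is an algorithm that maps each Turing machine to a standard library with the following properties. If the machine halts, then $\mathcal E_{\rm opt}=0$. Otherwise every circuit and every mixture has excess risk at least $\frac13\log\frac{32}{27}>0.056$. The libraries differ in only one gate.*

In particular, no computable function of the gate tables bounds the circuit size needed to come within $0.05$ nats of $\mathcal E_{\rm opt}$.

### 4.2 One library with no computable learning curve

**Theorem 4.2 (Uncomputable attainable risk).** *There is one standard library for which $\mathcal E_{\rm opt}$ is not a computable real number and the following holds. Let $\ell:\mathbb N\to\mathbb N$ be computable, and let $R:\mathbb N\to\mathbb Q_{>0}$ be computable and nonincreasing with limit zero. For all sufficiently large $n$, every mixture $\mu$ of circuits of size at most $\ell(n)$ satisfies*
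$$\mathcal E(\mu)>\mathcal E_{\rm opt}+R(n).\tag{2}$$

Linear rules produce a tiny credit and a tiny debit, whose ratio can approach a prescribed number $\Omega$ from below. Majority gates must amplify both together. The best bias is then a strictly increasing function of $\Omega$, and we take $\Omega$ to be one plus a halting probability.

**Corollary 4.3 (Adaptation).** *Give the learner the exact gates of this library. Let $\hat\mu_n$ be the output on $n$ target pairs of Circuit-AD, at a fixed confidence level, or of any deterministic algorithm that always returns a circuit or a finite mixture. For every $R$ as above and all sufficiently large $n$, inequality (2) holds for $\hat\mu_n$ on every sample. For a randomized algorithm that halts with probability one, it holds almost surely for all sufficiently large $n$.*

Circuit-AD is thus consistent on this instance, but its gap to the optimum eventually exceeds $1/\log n$, $1/\log\log n$, and every other computable rate. No computable choice of penalty or search procedure changes this. Theorem 4.2 also covers the Neural-AD mixtures of Anonymous (2026) under any computable size limit.

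The obstruction is computational. The circuit concepts have a $1/n$-net of polynomial cardinality, and selecting from it attains a gap of $\mathcal O(\sqrt{\log n/n})$. No algorithm can list circuits that form such nets.

### 4.3 Transporting a supplied composition

The next bound is statistical. The *source* of a library has two independent uniform inputs, followed by one application of each gate to those inputs. Every argument configuration has probability at least $|\mathcal V|^{-2}$.

**Theorem 4.4 (Source traces).** *For every computable function $F$ from libraries to integers, there are standard libraries $\mathcal L,\mathcal L'$, differing in one gate, with the following properties. The library $\mathcal L$ has $\mathcal E_{\rm opt}=0$. Let $C$ be any circuit with excess risk at most $0.001$ under $\mathcal L$, and give any estimator $C$ and $N\leq F(\mathcal L)$ source traces. Under at least one of the two libraries, with probability at least $1/3$, its excess risk for the concept of $C$ under that library exceeds $0.01$.*

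Every target position has a certified source match, and the vocabulary, arity, probability floor, and coverage are constants. The comparator size in the Circuit-TR bound therefore cannot be replaced by a computable function of the library, even after choosing the most favorable accurate composition.

## 5 Conclusions

Guarantees for composing source gates are stated relative to a comparator and its size. For strictly positive gates of arity two, this relative form cannot be improved to a computable rate toward the best composition. Noise limits how much a chain can remember, but a circuit can amplify what remains, and its gates can check their own wiring while doing so. Explicit learning curves require a further assumption, such as strong noise or a bound on the target's size.

# Supplementary Material

## A Full statements and proofs

We use two results from computability theory. Let $W_e$ be the $e$-th computably enumerable subset of $\mathbb N^2$, where $0\in\mathbb N$.

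**Davis–Putnam–Robinson–Matiyasevich** (Matiyasevich, 1993). There is a polynomial $Q$ with integer coefficients such that $(i,j)\in W_e$ if and only if $Q(e,i,j,\mathbf z)=0$ for some tuple $\mathbf z$ of natural numbers.

**Chaitin** (1975; see Downey & Hirschfeldt, 2010). There is a number $\Omega_U\in(0,1)$ that is the limit of a computable increasing sequence of rationals and is Martin-Löf random. In particular, it lies in only finitely many members of any computable sequence of rational intervals with summable lengths.

### A.1 Rules and their effective maps

A *rule* is a random map $h:Z^3\to Z$ with rational probabilities and two properties. Every realization is nondecreasing. Its expectation agrees on $Z^3$ with a map $\bar h$ that is affine in each of its three vector arguments.

For $j=0,\dots,3$, put
$$\omega_j=\frac{p(1-p)^{3-j}}{40}+(1-p)^4\,\mathbb 1\{j=0\},\qquad \omega=\sum_j\omega_j,\qquad \kappa=\frac{1-\omega}{\omega},\qquad \nu_j=(1-\kappa)\omega_j.$$
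Since $\omega_0>0.96$, we have $\nu_0\geq2\omega_0-1>0.92$. Also $\nu:=\sum_j\nu_j\leq1$. The *effective map* of a rule is
$$\Phi_h(b^1,b^2,b^3)=\nu_0\bar h(b^1,b^2,b^3)+\nu_1\bar h(0,b^2,b^3)+\nu_2\bar h(0,0,b^3)+\nu_3\bar h(0,0,0).\tag{3}$$

We use three kinds of rules.

- **Constant.** For rational $b\in[-0.9,0.9]^r$, return independent signs with mean vector $b/\nu$. Then $\Phi_h=b$. The *zero rule* has $b=0$.
- **Linear.** Let $A$ be a nonnegative rational matrix with row sums at most $0.9$. Output coordinate $i$ copies coordinate $j$ of the first argument with probability $A_{ij}/\nu_0$, and otherwise is a fair sign. Then $\Phi_h=Ab^1$.
- **Majority.** Take the majority of the three credits and of the three debits, and fill the register with fair signs. On the credit and debit coordinates, $\Phi_h$ acts by
$$m(s_1,s_2,s_3)=\tfrac12\big[\nu_0(s_1+s_2+s_3-s_1s_2s_3)+\nu_1(s_2+s_3)+\nu_2s_3\big].\tag{4}$$

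The map $m$ is odd and nondecreasing on $[-1,1]^3$, with values in $[-1,1]$. The readout $h_{\rm out}$ is the linear rule whose effective credit is $\frac{2}{5(1-p)}(b^1_++b^1_-)$ and whose other rows are zero.

The mean vectors of formulas of depth at most $L$ form the finite set $\mathcal T_L$, where
$$\mathcal T_0=\{0\},\qquad \mathcal T_{L+1}=\mathcal T_L\cup\{\Phi_h(b^1,b^2,b^3):h\in H,\ b^1,b^2,b^3\in\mathcal T_L\}.$$

### A.2 Reduction to formulas and proof of Theorem 3.2

**Lemma A.1 (Accidental matches).** *Let the keys $k_v$ be independent and uniform on $\mathbb Z_8$, and put $k_*=0$ for one additional index $*$. For $t$ in a finite set, let $w_t\neq *$ be distinct indices, let $o_t\neq w_t$, and fix $\delta_t\in\mathbb Z_8$. The indicators of the events $k_{w_t}-k_{o_t}=\delta_t$ are stochastically dominated by independent fair bits.*

*Proof.* Draw an edge $w_t\to o_t$ for each $t$. There are no loops, and all out-degrees are at most one. Hence the cycles of the underlying multigraph are directed, disjoint, and of length at least two. Mark two edges on each cycle.

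Deleting one marked edge from each cycle leaves a forest, and the key differences along a forest are independent and uniform. The unmarked indicators are therefore independent with mean $1/8$.

Condition on the unmarked differences. Each marked difference is uniform. It determines its partner, because the differences around a cycle sum to zero. Different cycles are independent. A marked pair of indicators is thus nonzero with probability at most $1/4$. Couple it with two fair bits so that it is nonzero only when both bits equal one. □

**Theorem A.2 (Reduction to formulas).** *Every circuit $C$ of size at most $L$ over $\mathcal L(H)$ satisfies*
$$\beta(\mu_C)\leq\tfrac25\max_{b\in\mathcal T_L}(b_++b_-).\tag{5}$$
*Conversely, suppose $H$ contains the zero rule. For every $b\in\bigcup_L\mathcal T_L$, some circuit has bias $\frac25(b_++b_-)$. Its output is independent of $X$, with independent fields, all uniform except the answer.*

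*Proof.* If the last gate is not Out, the bias is zero and (5) holds. Assume that it is Out.

**Randomness.** Give each gate position $v$ a uniform key $k_v$, coins for its gate, and *replacement variables*. The latter are a replacement indicator $I_v$, a uniform offset $\xi_v\in\mathbb Z_8$, and uniform values for the count, slots, and answer. All these variables and the fields of $X$ are independent. A replaced position keeps the key $k_v$, adds $\xi_v$ to the stamp produced by its gate, and uses the uniform values for its other fields. It is then uniform given the past, as required.

The *chain* of a position $v$ starts at $v$ and follows first arguments through Push gates. It ends at an Open gate, an Out gate, or the input. If it ends at $\mathrm{Open}(w)$, define the *owner* $o(v)=w$. Otherwise put $o(v)=*$ and $k_*=0$. Owners depend only on the wiring, and
$$\text{stamp}(v)=k_{o(v)}+\delta_v,\tag{6}$$
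where $\delta_v$ does not depend on any key. If $o(v)\neq*$, then $\delta_v$ is the sum of $I_u\xi_u$ over the chain. In that case $\text{count}(v)$ is also determined by the replacement variables on the chain.

**The tree of tests.** Call $w$ the *holder* of a test $(w,u)$. There are three kinds of tests.

- A test is *foreign* if $o(u)\neq w$.
- It is *proper* if $o(u)=w$ and the chain of $u$ has exactly three Push gates. Write this chain as $u_0=\mathrm{Open}(w),u_1,u_2,u_3=u$.
- It is *malformed* otherwise.

Build a tree whose root is the test at the output. The children of a proper test are the tests made at $u_1,u_2,u_3$. Other tests are leaves. The three children have the distinct holders $u_0,u_1,u_2$, each owned by $w$. Holders move forward in the circuit along each branch, so the depth is at most $L$.

*Distinct vertices of this tree have distinct holders.* Indeed, a vertex at depth $d$ with holder $v$ has $o^d(v)$ equal to the root's holder. Since $o$ moves strictly backward, $v$ determines $d$. Two nonroot vertices with holder $v$ have parents with holder $o(v)$. By induction on $d$ the parents coincide, and siblings have distinct holders.

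It follows that distinct vertices are tests made at distinct positions. The chains examined by proper and malformed tests are also pairwise disjoint, since all positions on such a chain are owned by the test's holder.

**Proper tests.** By (6), a proper test passes exactly when $\delta_u=0$ and $\text{count}(u)=3$. This event involves no key. If no position on its chain is replaced, it passes, and the slots of $u$ are the three child messages.

Suppose instead that the last replaced position is $u_j$. Then $\delta_u=0$ has probability $1/8$. Independently, the final count is three with probability $1/5$, namely when $u_j$ has count $j$. The first $j$ slots of $u$ are independent and uniform, and the others are the corresponding child messages.

The message is therefore a nondecreasing function of the child messages. This function is determined by the replacement variables on the chain and the coins of the testing position. These variables are disjoint for distinct proper tests. If the child messages are independent of one another and of these variables, with means $b^1,b^2,b^3$, the message has mean
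$$-(1-\omega)\mathbf 1+\omega\kappa\mathbf 1+\Phi_h(b^1,b^2,b^3)=\Phi_h(b^1,b^2,b^3).\tag{7}$$

**Leaves.** Replace the message of each leaf by $\top$ when its test passes, keep $\bot$ when it fails, and recompute the proper messages. This can only increase the root message. The result is a nondecreasing function of the leaves' pass indicators.

Condition on all variables except the keys. A foreign test can pass only if $k_w-k_{o(u)}=\delta_u$. Since the holders are distinct, Lemma A.1 applies. Replacing the foreign pass indicators by new independent fair bits can only increase the expected root message.

A malformed test can pass only if its chain contains a replacement and $\delta_u=0$. This has probability at most $1/8$. Its pass indicator depends only on the replacement variables of its own chain. These indicators are independent of one another and of the variables used by proper tests. They too may be replaced by fair bits.

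The leaves now send independent messages with mean zero. If the root is a leaf, the bias is at most zero. Otherwise (7) shows that its first child has some mean $b\in\mathcal T_L$. The readout rule and the replacement noise at Out then give $\beta(\mu_C)\leq\frac25(b_++b_-)$.

**Converse.** We claim that for every $b\in\mathcal T_L$ and every existing position $w$, new positions can supply a proper test with holder $w$ and message mean $b$. Its message will depend only on non-key variables of the new positions and on the coins of the testing position.

For $b=0$, use the zero rule on a chain whose three Push gates have arbitrary second arguments. For $b=\Phi_h(b^1,b^2,b^3)$, create $u_0=\mathrm{Open}(w)$. For $j=1,2,3$, build a test with holder $u_{j-1}$ and mean $b^j$, and let $u_j$ be the Push gate that makes it. Equation (7) proves the claim. The same construction with holder $X$, first child mean $b$, and testing gate Out gives the required circuit. □

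### A.3 Amplifying a credit and a debit together

Write $g(s)=m(s,s,s)=\lambda s-\nu_0s^3/2$, where $\lambda=(3\nu_0+2\nu_1+\nu_2)/2>1.38$. On $[0,1]$, this map is nondecreasing, concave, and $\lambda$-Lipschitz, with values in $[0,1]$. Following the classical Koenigs linearization, define
$$\phi_d(s)=g^{\circ d}(s\lambda^{-d})\quad(0\leq s\leq\lambda^d),\qquad \phi=\lim_{d\to\infty}\phi_d.$$
Let $\mathcal G$ be the smallest class of functions on $[0,\infty)$ that contains $s\mapsto\phi(\theta s)$ for every $\theta\geq0$ and is closed under $(G_1,G_2,G_3)\mapsto m(G_1,G_2,G_3)$. For $a\geq1$, put
$$v(a)=\sup_{G\in\mathcal G}\,[G(a)-G(1)].$$

**Lemma A.3 (Amplification).** *The limit $\phi$ exists, satisfies $s-s^2\leq\phi(s)\leq s$, and has $\lim_{s\to\infty}\phi(s)>5/6$. Every $G\in\mathcal G$ is continuous, nondecreasing, and concave. Moreover, $v(1)=0$, $v(2)\leq1/2$, and*
$$v(a')-v(a)\geq(a'-a)/16\qquad(1\leq a<a'\leq2).\tag{8}$$

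*Proof.* Each $\phi_d$ is nondecreasing, concave, and 1-Lipschitz, and vanishes at zero. Since $g^{\circ d}$ is $\lambda^d$-Lipschitz,
$$0\leq\phi_d(s)-\phi_{d+1}(s)\leq\tfrac12s^3\lambda^{-2d-3}.$$
Thus $\phi$ exists and inherits these properties. Summing over $d$ gives $s-s^3\leq\phi(s)\leq s$ on $[0,1]$, and the stated bounds follow for all $s\geq0$. Since $\phi(\lambda s)=g(\phi(s))$, the limit of $\phi$ at infinity is the positive fixed point of $g$. This equals $\sqrt{2(\lambda-1)/\nu_0}>0.87$.

On $[0,1]^3$, the partial derivatives of $m$ are nonnegative and nonincreasing in every argument. If the $G_i$ are nondecreasing and concave, the right derivative $\sum_i\partial_im(G_1,G_2,G_3)G_i'$ is therefore nonnegative and nonincreasing. By induction, every $G\in\mathcal G$ is continuous, nondecreasing, and concave, with $G(0)=0$ and $G\leq1$. In particular $G(1)\geq G(2)/2$, which gives $v(2)\leq1/2$.

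For (8), first take $G(s)=\phi(s/4)$. Concavity gives
$$v(a')\geq(a'-1)\,[\phi(1/2)-\phi(1/4)]\geq(a'-1)/8.$$
The class $\mathcal G$ is closed under rescaling its argument. For any $G\in\mathcal G$, use $s\mapsto G(sa/a')$ in the definition of $v(a')$. Concavity gives
$$G(a)-G(1)\leq\frac{a-1}{a-a/a'}\,[G(a)-G(a/a')]\leq\frac{a'(a-1)}{a(a'-1)}\,v(a').$$
Taking the supremum over $G$ yields
$$v(a')-v(a)\geq\frac{a'-a}{a(a'-1)}\,v(a')\geq\frac{a'-a}{8a}\geq\frac{a'-a}{16}.\qquad\square$$

### A.4 Encoding a real number in a library

Let $\mathbf t=(i,j,\mathbf z,t_0)\in\mathbb N^k$, where $t_0$ is a padding coordinate. Let $|\mathbf t|$ be the sum of the coordinates. Define
$$f_e(\mathbf t)=i2^{-j}-i\,Q(e,i,j,\mathbf z)^2,\qquad \tilde f_e(\mathbf t)=f_e(\mathbf t)-2^{-|\mathbf t|}f_e(\mathbf t)^2.$$
If $Q\neq0$, then $f_e\leq0$. Hence the computable rational numbers
$$a_L=\max\big(\{1\}\cup\{f_e(\mathbf t):|\mathbf t|\leq L\}\big)$$
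are nondecreasing, with limit
$$\Omega_e=\sup\big(\{1\}\cup\{i2^{-j}:(i,j)\in W_e\}\big)\in[1,\infty].$$

Let $\psi(\mathbf t)$ list all functions $\mathbf t^\alpha2^{-\sigma j-\tau|\mathbf t|}$ with $|\alpha|\leq4\deg Q+2$, $\sigma\in\{0,1,2\}$, and $\tau\in\{0,1\}$. This finite list does not depend on $e$, and $\psi(\mathbf 0)$ has entries in $\{0,1\}$. Increasing coordinate $l$ of $\mathbf t$ by one multiplies $\psi$ by a rational matrix $S_l$. Both $\tilde f_e$ and the constant $-1$ are rational linear combinations of the entries of $\psi$, computable from $e$.

To remove signs, let the register hold vectors $(u,-u)$, so that $r=2+2\dim\psi$. If $S=S^+-S^-$ with $S^\pm$ nonnegative, then
$$\begin{pmatrix}S^+&S^-\\S^-&S^+\end{pmatrix}\binom{u}{-u}=\binom{Su}{-Su}.$$
Every linear functional of $u$ likewise has nonnegative coefficients in $(u,-u)$.

Let $H_e$ contain the zero rule, the majority rule, and the following constant and linear rules. We describe their effective maps, with unmentioned coordinates set to zero.

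- **Start** sets the register to $\frac12(\psi(\mathbf 0),-\psi(\mathbf 0))$.
- **Shift $l$**, for $l\leq k$, sends $(u,-u)$ to $\rho(S_lu,-S_lu)$.
- **Scale** divides the register by three.
- **Seed** sends the register $\theta(\psi(\mathbf t),-\psi(\mathbf t))$ to the credit $\eta_e\theta\tilde f_e(\mathbf t)$ and the debit $-\eta_e\theta$.

Here $\rho\leq1/4$ is a fixed power of two and $\eta_e\in(0,1]$ is rational. Both are chosen so that all row sums are at most $0.9$. Put $\mathcal L_e=\mathcal L(H_e)$. This standard library is computable from $e$, and only its Seed gate depends on $e$.

By induction, a nonzero register in $\mathcal T_L$ has the form $\frac12\rho^{|\mathbf t|}3^{-l}(\psi(\mathbf t),-\psi(\mathbf t))$ with $|\mathbf t|\leq L$ and $l\in\mathbb N$. Every pair $(\mathbf t,l)$ occurs for some $L$. The nonzero outputs of Seed are therefore
$$(b_+,b_-)=\big(\theta\tilde f_e(\mathbf t),-\theta\big),\qquad\theta=\tfrac12\eta_e\rho^{|\mathbf t|}3^{-l}\leq4^{-|\mathbf t|}.\tag{9}$$

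**Lemma A.4 (Values of formulas).** *For the rules $H_e$:*

1. *Every $b\in\mathcal T_L$ satisfies $b_++b_-\leq v(a_L)$.*
2. *If $f_e$ takes a value $a>0$ and $G\in\mathcal G$, then $(G(a),-G(1))$ is a limit of pairs $(b_+,b_-)$ with $b\in\bigcup_L\mathcal T_L$.*

*Proof.* For the first claim, fix $L$. We show by induction on the formula that some $G\in\mathcal G$ satisfies $b_+\leq G(a_L)$ and $b_-\leq-G(1)$. When both coordinates vanish, take $G=0$. The property passes through the majority rule because $m$ is odd and nondecreasing.

For a seed (9), take $G(s)=\phi(\theta s)$. Then $b_-=-\theta\leq-G(1)$. If $f_e(\mathbf t)\leq0$, then $b_+\leq0$. Otherwise put $s=\theta f_e(\mathbf t)$. Since $\theta\leq2^{-|\mathbf t|}$,
$$b_+\leq s-s^2\leq\phi(s)\leq G(a_L).$$

For the second claim, continuity of $m$ reduces the problem to $G(s)=\phi(\theta_0s)$ with $\theta_0>0$. Fix all coordinates of $\mathbf t$ except the padding so that $f_e(\mathbf t)=a$.

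Since $\log3/\log\rho$ is irrational, finitely many multiples of $\log3$ approximate every residue modulo $\log(1/\rho)$ to any prescribed accuracy. As $d\to\infty$, we can therefore choose the padding $t_0\to\infty$ and the exponent $l$ in (9) so that $\lambda^d\theta\to\theta_0$. Then $\tilde f_e(\mathbf t)\to a$. A complete majority tree of depth $d$ on this seed has credit and debit
$$\big(\phi_d(\lambda^d\theta\tilde f_e(\mathbf t)),\,-\phi_d(\lambda^d\theta)\big)\longrightarrow\big(\phi(\theta_0a),-\phi(\theta_0)\big),$$
because the functions $\phi_d$ are 1-Lipschitz. □

### A.5 Proofs of Theorems 4.1 and 4.2 and Corollary 4.3

Convexity of KL divergence and data processing give, for every predictor,
$$\mathcal E(\mu)\geq K(\beta(\mu)),\qquad K(\beta)=\tfrac23\log\frac{4}{3(1+\beta)}+\tfrac13\log\frac{2}{3(1-\beta)}.\tag{10}$$
Equality holds for the circuits constructed in Theorem A.2. We have $K(1/3)=0$, $K(0)=\frac13\log\frac{32}{27}$, and $K'(\beta)=(\beta-1/3)/(1-\beta^2)$.

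Bias is linear in the predictor. By Theorem A.2 and Lemma A.4, every mixture of circuits of size at most $L$ over $\mathcal L_e$ satisfies
$$\beta(\mu)\leq\tfrac25v(a_L).\tag{11}$$

*Proof of Theorem 4.1.* Given a machine, compute $e$ such that $W_e=\mathbb N^2$ if it halts and $W_e=\varnothing$ otherwise. If it does not halt, every $a_L$ equals one. Every circuit and mixture then has bias at most zero and excess risk at least $K(0)$.

If it halts, $f_e$ takes arbitrarily large values $a$. The continuous function $\theta\mapsto\phi(a\theta)-\phi(\theta)$ vanishes at zero. For large $a$, it exceeds $5/6$ at $\theta=a^{-1/2}$, so it equals $5/6$ somewhere. Lemma A.4 and Theorem A.2 give circuits whose biases tend to $1/3$ and for which (10) is an equality. Hence $\mathcal E_{\rm opt}=0$. □

*Proof of Theorem 4.2.* Let $\Omega=1+\Omega_U\in(1,2)$. The set $\{(i,j):i2^{-j}<\Omega\}$ is computably enumerable. Fix an index $e$ for it, so that $\Omega_e=\Omega$.

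By (11), all biases are at most $\frac25v(\Omega)\leq1/5$. By Lemma A.4 and continuity of each $G$, the circuits constructed in Theorem A.2 approach this bias. Thus $\mathcal E_{\rm opt}=K(\frac25v(\Omega))$.

On $[0,1/5]$ we have $K'\leq-2/15$. Equations (8), (10), and (11) show that every mixture of circuits of size at most $L$ satisfies
$$\mathcal E(\mu)-\mathcal E_{\rm opt}\geq\frac2{15}\cdot\frac25\cdot\frac{\Omega-a_L}{16}=\frac{\Omega-a_L}{300}.\tag{12}$$

We may assume that $\ell$ is nondecreasing. Put $q_n=a_{\ell(n)}$, and compute $n_1<n_2<\cdots$ with $300R(n_j)\leq2^{-j}$. If (2) fails at some $n\in[n_j,n_{j+1})$, then (12) gives
$$q_{n_{j+1}}\leq\Omega\leq q_n+2^{-j}\leq q_{n_{j+1}}+2^{-j}.$$
These intervals form a computable sequence with summable lengths. By Chaitin's theorem, $\Omega$ lies in only finitely many of them. This proves (2) for all large $n$.

The least excess risk among circuits of size at most $L$ is computable from $L$ to any accuracy, and it decreases to $\mathcal E_{\rm opt}$. If $\mathcal E_{\rm opt}$ were computable, we could compute $\ell(n)$ for which this least risk is within $2^{-n}$ of the limit. That contradicts (2). □

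*Proof of Corollary 4.3.* There are finitely many samples of size $n$. Running a deterministic algorithm on all of them computes a bound $\ell(n)$ on the circuit sizes it can output. Apply Theorem 4.2.

Circuit-AD minimizes an empirical loss in $[0,\log(1/\epsilon)]$ plus a size penalty. The penalty is at least a positive constant times $\sqrt{(L-1)/n}$, and it is bounded for $L=2$. Its selected size is therefore $\mathcal O(n)$, and Theorem 4.2 again applies.

For a randomized algorithm, enumerate its halting runs on each sample until their total probability is at least $1-2^{-n}$. Let $\ell(n)$ bound the sizes in these runs. The Borel–Cantelli lemma shows that, almost surely, this bound is exceeded only finitely often. □

### A.6 Proof of Theorem 4.4

For the index $e$ of a halting machine in Theorem 4.1, let $T=\min\{|\mathbf t|:f_e(\mathbf t)>0\}$. Some such index has $2^T>3F(\mathcal L_e)$, since otherwise a bounded search over $\mathbf t$ would decide halting. Fix that index and put $\mathcal L=\mathcal L_e$ and $\zeta=2^{-T}$.

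To obtain $\mathcal L'$, modify the Seed rule so that it overwrites its credit by $-1$ with probability $\zeta$. This is still a rule. By (3), its effective credit changes from $b_+$ to $(1-\zeta)b_+-\zeta\nu$.

A seed with $|\mathbf t|<T$ has $b_+\leq0$. For $|\mathbf t|\geq T$, the inequality $\tilde f_e(\mathbf t)\leq2^{|\mathbf t|}/4$ and (9) give $b_+\leq\zeta/4$. Every modified seed thus has nonpositive credit and debit, and so does every formula. By Theorem A.2, every circuit has bias at most zero under $\mathcal L'$.

By Pinsker's inequality, a difference $\Delta$ in bias forces excess risk at least $\Delta^2/2$. A circuit $C$ with excess risk at most $0.001$ under $\mathcal L$ therefore has bias greater than $2/7$ under $\mathcal L$.

Each source trace uses the modified gate once. The laws of $N$ traces under the two libraries are thus within total variation $N\zeta<1/3$. Hence, for any estimator $\hat\mu$,
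$$\Pr_{\mathcal L}\big[\beta(\hat\mu)<1/7\big]+\Pr_{\mathcal L'}\big[\beta(\hat\mu)\geq1/7\big]\geq2/3.$$
On either event, the estimated bias differs from the bias of $C$ under the corresponding library by at least $1/7$. The excess risk is then at least $1/98>0.01$. □

### A.7 Proof of Proposition 2.2

In a smallest deterministic circuit for a concept, no two gate positions compute the same function of the inputs. There are $|\mathcal V|^{|\mathcal V|^M}$ such functions.

For a noisy circuit, retain the gates at graph distance less than $d$ from the output. Redirect wires from deleted gates to the first input. At most $dc^d$ gates remain. Run both circuits with the same randomness. Their outputs can differ only if some path of $d$ gates leading backward from the output has no replacement. This has probability at most $(c(1-p))^d$.

Both concepts have floor $\epsilon$, so their risks differ by at most $(c(1-p))^d/\epsilon$. Only finitely many circuits have the stated size, so taking the infimum over the original circuit proves the claim. □

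## B Related work

### B.1 Transportability and expressibility

The model, the two learning procedures, and the question of probabilistic clone membership come from Anonymous (2026). Their bounds remain valid on our examples, and we show that the comparator size in them cannot be controlled effectively. For deterministic operations, membership is decidable and can be EXPTIME-complete (Kozik, 2008). Yashunsky (2018) studies exact and approximate generation of distributions by applying operations to independent arguments. That independence corresponds to formulas, whereas the circuits here may share intermediate values freely.

### B.2 Probabilistic automata and noisy computation

Undecidability of exact thresholds for probabilistic automata goes back to Nasu & Honda (1969). Rote (2024) gives small instances with strictly positive matrices, and Wolf et al. (2011) prove an analogue for sequences of noisy quantum gates. Condon & Lipton (1989) obtain a constant gap for automata with zero transition probabilities. Proposition 2.2 explains why chains cannot have both strict positivity and a constant gap. Theorem 4.1 obtains both at arity two with unrestricted wiring, and Theorem 4.2 locates the uncomputability in a single instance. We know of no earlier result of either kind.

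Several ingredients are classical. Polynomials were encoded in weighted automata by Salomaa & Soittola (1978), among others, and removal of signs follows Turakainen (1969). Majority amplification is due to von Neumann (1956). Proposition 2.2 is an elementary version of the path and percolation bounds of Evans & Schulman (1999) and Polyanskiy & Wu (2015). Random keys recall the checking of untrusted memories (Blum et al., 1994). Here the checker is itself noisy, and the circuit can read every key.

Douglas & Mghirbi (2026) prove undecidability of long-term storage for fixed noisy lattice circuits as a function of the noise rate. Their wiring is prescribed. Our bounds must hold for every wiring of the available gates.

### B.3 Slow rates and computable learning

Classical slow-rate theorems choose a distribution on an infinite domain after the learner and the rate are fixed (Devroye, 1982). Delle Rose et al. (2023) construct a hypothesis class on an infinite domain whose computable proper learners need uncomputably fast-growing sample sizes. Corollary 4.3 exhibits a related phenomenon for one distribution on a finite domain, with a class generated by finitely many strictly positive tables.

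## C Limitations

**Vocabulary and gates.** The vocabulary is fixed but very large, because the register encodes a universal Diophantine equation. The gates use internal randomness in addition to replacement noise. We do not treat binary vocabularies or libraries of deterministic operations with replacement noise alone.

**Noise and calibration.** At arity two, the attainable risk of rational instances is computable for $p>1/2$ and uncomputable for $p=0.01$. We do not locate the transition. The construction relies on exactly calibrated probabilities and makes no claim about typical libraries.

**Learners and targets.** Corollary 4.3 concerns learners that return compositions or their mixtures. A learner that ignores the library can estimate the finite target table at the usual parametric rate. The optimum in Theorem 4.2 is not attained by a finite circuit. This is necessary, since Circuit-AD has rate $\mathcal O(n^{-1/2})$ on any fixed instance whose optimum is attained.
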